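\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algname}{\textsc{CyBeR-0}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\title{A Short Convergence Proof for Byzantine-Resilient\\
Federated Zero-Order Optimization}
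\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence guarantee for
\algname, the Byzantine-resilient federated zero-order method of de S\'a
Delgado Neto, Egger, Bakshi and Bitar. The trimmed mean is bounded by one
average of independent variables, and the finite-difference error is added
to the error caused by the attackers. This yields all three of their
theorems without any auxiliary lemma. It also improves the rate for positive
perturbation steps and removes a factor $\sqrt d$ from the Byzantine error
term.
\end{abstract}

\section{Introduction}

In federated learning, a server called the federator trains a model on data
that stay with its clients. Two obstacles are the cost of sending
$d$-dimensional updates and the presence of Byzantine clients, who may send
anything. \algname~\cite{source} addresses both. Each client reports $k$
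finite differences of its loss, taken with step $\mu$ along shared random
directions, and the federator computes a trimmed mean for each direction.

The main guarantee of~\cite{source} is that, for a smooth and strongly convex
population loss, the iterates approach the minimizer linearly, up to a
statistical error and an error proportional to $\mu$. It comes in three
parts: a robustness bound (Theorem~5.8 there), convergence for $\mu=0$
(Theorem~5.10), and convergence for $\mu>0$ (Theorem~5.13). The proofs use
sixteen lemmas. One imports the trimmed-mean analysis of~\cite{yin}, and five
serve the case $\mu=0$. The other ten, for $\mu>0$, study a smoothed loss and
the moments and cross moments of finite differences over the sphere.

We prove all three parts with two direct arguments, based on the following
observations.

\emph{(i) Every attack is dominated by the same clipped average.} Take the
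errors that the clients would make if all were honest, and clip them from
below. Up to a fixed shift and scaling, their average bounds the error of the
trimmed mean from above, whatever the attackers do. The Chernoff bound applies
to this average directly. We need not track which honest messages are trimmed
or which Byzantine ones survive, nor control the worst honest client.

\emph{(ii) The case $\mu>0$ needs no analysis of its own.} Any robust
convergence proof must tolerate an arbitrary bounded error in each aggregated
scalar. By the mean value theorem, a finite difference is a directional
derivative plus such an error. Replacing the minimizer by that of the smoothed
loss adds another. The ten lemmas thus reduce to two uses of the Lipschitz
continuity of the gradient, and no moment of a finite difference over the
sphere is computed.

Both observations have precedents, credited in Section~\ref{sec:related}. We
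keep the outline of~\cite{yin,source}: a uniform error bound obtained from a
net, followed by a perturbed contraction. No result of either paper is
invoked.

\section{Problem Setting}

\textbf{Notation.} We follow the notation of~\cite{source}. In particular,
$[m]=\{1,\dots,m\}$ and $\Sd$ is the unit sphere of $\R^d$. We write
$\bz\sim\Sd$ for a uniform draw, $\|\cdot\|$ for the Euclidean norm, and
$x_+=\max\{x,0\}$.

\textbf{Federated Learning.} There are $m$ clients, and client $i$ holds the
samples $\bgamma^{i,1},\dots,\bgamma^{i,n}$. The loss $f(\bw;\bgamma)$ is
defined for $\bw\in\R^d$. Models are restricted to a compact convex set $\cW$
of diameter $D$, with Euclidean projection $\Pi_\cW$.

\textbf{Adversarial Model.} An unknown set $\cB$ of $\alpha m$ clients is
Byzantine. Their messages are arbitrary. They may depend on all the data and
on everything drawn or sent so far, including the directions and the honest
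messages of the current step.

\section{The \algname Algorithm}

Fix a perturbation step $\mu\ge0$ and a trimming fraction $\beta$ with
$\alpha\le\beta<1/2$.

\begin{definition}[Zero-Order Estimate]\label{def:zo}
For $\bz\in\Sd$, let
\[
g(\bw,\bz,\bgamma)=
\begin{cases}
d\,\dfrac{f(\bw+\mu\bz;\bgamma)-f(\bw-\mu\bz;\bgamma)}{2\mu}, & \mu>0,\\[2mm]
d\,\langle\nabla f(\bw;\bgamma),\bz\rangle, & \mu=0.
\end{cases}
\]
The honest message of client $i$ is
$g_i(\bw,\bz)=\frac1n\sum_{j=1}^n g(\bw,\bz,\bgamma^{i,j})$.
\end{definition}

These scalars are signed. Although~\cite{source} introduces them as norms,
its proofs and its implementation use them as the signed coefficients of
$\bz$, and we read its assumptions and theorems
accordingly.\footnote{The sign is necessary. Take $d=k=m=1$, $\mu=0$,
$f=w^2/2$, $\cW=[-1,1]$, $\eta=1$ and $w^0=1/2$. With absolute values as
messages, $w^1$ is uniform on $\{0,1\}$. This violates the bound
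$\E|w^1|\le 1/4+2\Delta$ of~\cite[Theorem~5.10]{source} for large $n$.}

\begin{definition}[Trimmed Mean]
Let $b=\lfloor\beta m\rfloor$. The federator receives $g_i(\bw,\bz)$ from
each $i\notin\cB$ and an arbitrary number from each $i\in\cB$. It discards
the $b$ largest and the $b$ smallest values. The average of the remaining
$m-2b$ values is $\hat g_\beta(\bw,\bz)$.
\end{definition}

\textbf{Computation Procedure.} Start at $\bw^0\in\cW$. At step $t$, the
federator draws $\bz_1^t,\dots,\bz_k^t\sim\Sd$, independently of each other,
of the data and of the past. With learning rate $\eta$, it sets
\[
\bw^{t+1}=\Pi_\cW\Big(\bw^t-\frac{\eta}{k}\sum_{r=1}^k
\hat g_\beta(\bw^t,\bz_r^t)\,\bz_r^t\Big).
\]

\section{Theoretical Analysis}

\subsection{Preliminaries}

The assumptions in this section are those of~\cite{source}.

\begin{assumption}[IID Data]\label{ass:iid}
The $nm$ samples are independent and have a common distribution.
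\end{assumption}

The samples of Byzantine clients appear only in the analysis, so they may be
fictitious. Let $F(\bw)=\E_{\bgamma}f(\bw;\bgamma)$ be the population loss,
and let $\bar g(\bw,\bz)=\E_{\bgamma}\,g(\bw,\bz,\bgamma)$.

\begin{assumption}[Smoothness]\label{ass:smooth}
On $\cW\times\Sd$, each $g(\cdot,\cdot,\bgamma)$ is $L_{w,\mu}$-Lipschitz in
$\bw$ and $L_{z,\mu}$-Lipschitz in $\bz$. We put
$\hat L_\mu=L_{w,\mu}+L_{z,\mu}$. On $\R^d$, each $\nabla f(\cdot;\bgamma)$
is $L$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz.
\end{assumption}

Note that $\bar g$ is given by Definition~\ref{def:zo} with $F$ in place of
$f$. For $\mu=0$ this holds because the difference quotients of $f$ converge
uniformly in $\bgamma$, which is our only use of $L$.

\subsection{Robustness Error Bound}

\begin{assumption}[Sub-Exponentiality]\label{ass:subexp}
There is $v>0$ such that, for all $\bw\in\cW$, $\bz\in\Sd$ and
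$|\theta|<1/v$,
\[
\E_{\bgamma}\,e^{\theta(g(\bw,\bz,\bgamma)-\bar g(\bw,\bz))}
\le e^{v^2\theta^2/2}.
\]
\end{assumption}

By Fatou's lemma, the inequality also holds for $|\theta|=1/v$. Define
\[
N=(1+2nm\hat L_\mu)^d(1+nm\hat L_\mu D)^d,
\qquad
\psi(x)=v\max\{\sqrt{2x},\,2x\}.
\]
All guarantees hold with probability at least $1-4/N$, so we may assume
$N>4$.

\begin{theorem}[Robustness Error Bound]\label{thm:robust}
Let Assumptions~\ref{ass:iid}--\ref{ass:subexp} hold, and put
\[
\Delta_0=\frac{1}{1-2\beta}\left[
2\beta\,\psi\Big(\frac{\log(2m)}{n}\Big)
+\psi\Big(\frac{3\log N}{nm}\Big)+\frac{2}{nm}\right].
\]
With probability at least $1-4/N$ over the data,
\[
|\hat g_\beta(\bw,\bz)-\bar g(\bw,\bz)|\le\Delta_0
\]
simultaneously for all $\bw\in\cW$, all $\bz\in\Sd$ and all Byzantine
messages.
\end{theorem}

Appendix~\ref{app:robust} contains the proof.

By the triangle inequality, $\Delta_0$ also bounds
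$\|\frac1k\sum_r(\hat g_\beta-\bar g)(\bw,\bz_r)\,\bz_r\|$ for all unit
vectors $\bz_1,\dots,\bz_k$. Theorem~5.8 of~\cite{source} bounds this norm,
with the same probability and for $\beta<\frac12-\epsilon$, by
\[
\Delta=\frac v\epsilon\Big(\frac{3\beta}{\sqrt n}+\frac{\sqrt2}{\sqrt{nm}}\Big)
\sqrt{\log(Nm)}+\tilde O\Big(\frac\beta n+\frac1{nm}\Big).
\]
Our bound implies it, since $\psi(x)\le v\sqrt{2x}+2vx$ gives
\[
\Delta_0\le\frac v\epsilon\bigg(\beta\sqrt{\frac{2\log(2m)}{n}}
+\sqrt{\frac{3\log N}{2nm}}\bigg)
+\frac1\epsilon\bigg(\frac{2v\beta\log(2m)}{n}+\frac{3v\log N+1}{nm}\bigg).
\]
Nothing is lost inside the $\tilde O$ either. The explicit bound behind
$\Delta$ in~\cite[Appendix~B.1]{source} is
\[
\frac{1}{1-2\beta}\left[
3\beta\,\psi\Big(\frac{2\log(Nm)}{n}\Big)
+\psi\Big(\frac{4\log N}{nm}\Big)+\frac{2(1+3\beta)}{nm}\right],
\]
which dominates $\Delta_0$ term by term. The leading Byzantine term of
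$\Delta_0$ has $\log(2m)$ in place of $\log(Nm)$, which removes its explicit
factor $\sqrt d$.

\subsection{Convergence Analysis}

\begin{assumption}[Strong Convexity]\label{ass:convex}
The loss $F$ is $\lambda$-strongly convex on $\R^d$.
\end{assumption}

We measure the distance to an arbitrary point $\bu\in\cW$, so that one
statement covers both $\mu=0$ and $\mu>0$. The expectations below are over
the run of the algorithm, with the data fixed.

\begin{theorem}[Convergence, $\mu\ge0$]\label{thm:conv}
Let Assumptions~\ref{ass:iid}--\ref{ass:subexp} and~\ref{ass:convex} hold.
Put $\tau=(d+k-1)/k$ and let $0<\eta\le1/(\tau L_F)$. With probability at
least $1-4/N$ over the data, for every attack, every $\bu\in\cW$ and every
$T\ge0$,
\[
\E\|\bw^T-\bu\|\le
\Big(1-\frac{\eta\lambda L_F}{L_F+\lambda}\Big)^T\|\bw^0-\bu\|
+\frac2\lambda\Big(\Delta_0+\mu dL_F+d\,\|\nabla F(\bu)\|\Big).
\]
\end{theorem}

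Appendix~\ref{app:conv} contains the proof.

The two convergence theorems of~\cite{source} correspond to two choices of
$\bu$. Let $F_\mu(\bw)=\E_{\bz\sim\Sd}F(\bw+\mu\bz)$, and let $\bw^*$ and
$\bw_\mu^*$ minimize $F$ and $F_\mu$ over $\cW$.

\begin{corollary}\label{cor:source}
Under the assumptions of Theorem~\ref{thm:conv}, each of the following holds
with probability at least $1-4/N$.
\begin{enumerate}
\item[(a)] If $\mu=0$, $\eta=1/(\tau L_F)$ and $\bw^*$ is a local minimum of
$F$ on $\R^d$, then
\[
\E\|\bw^T-\bw^*\|\le
\Big(1-\frac{\lambda}{\tau(L_F+\lambda)}\Big)^T\|\bw^0-\bw^*\|
+\frac2\lambda\Delta_0 .
\]
\item[(b)] Put $\tau'=\big(2d+(k-1)(1+\sqrt d)\big)/k$. If $\mu>0$,
$\eta=1/(2\tau'L_F)$ and $\bw_\mu^*$ is a local minimum of $F_\mu$ on $\R^d$,
then
\[
\E\|\bw^T-\bw_\mu^*\|\le
\Big(1-\frac{\lambda}{2\tau'(L_F+\lambda)}\Big)^T\|\bw^0-\bw_\mu^*\|
+\frac2\lambda\Delta_0+\frac{4\mu dL_F}{\lambda}.
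\]
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} contains the proof.

Since $\Delta_0\le\Delta$, part~(a) gives Theorem~5.10 of~\cite{source}.
Part~(b) gives Theorem~5.13, whose last term has the larger coefficient
$8\sqrt2\sqrt{1+\tau'/4}$ in place of $4$.\footnote{The printed statement of
Theorem~5.13 has a stray symbol in the contraction factor and lacks the plus
sign before $2\Delta/\lambda$. We read it in agreement with the recursion
that ends its proof.}

For $\mu>0$, the iteration count in~\cite{source} retains a factor $\sqrt d$
however large $k$ is, because $\tau'\ge1+\sqrt d$. Theorem~\ref{thm:conv}
removes this factor: the learning rate $1/(\tau L_F)$ and the contraction
factor of part~(a) are valid for every $\mu$.

\section{Related Work}\label{sec:related}

\textbf{Zero-Order Optimization.} The analysis in~\cite{source} follows the
smoothing approach~\cite{flaxman,nesterov}, in which the estimate is an
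unbiased gradient of an averaged loss. For directions on the sphere, that
identity holds for the average over the ball~\cite{flaxman},
whereas~\cite{source} defines $F_\mu$ by the average over the sphere. Our
proof does not use the identity and applies to either definition.

The view of a finite difference as a directional derivative with bounded
noise is not ours. Dvurechensky, Gorbunov and Gasnikov~\cite{dgg} use it for
centralized methods. Here it merges with the Byzantine error and also absorbs
the change of target point. Splitting the second moment of an average over
directions into mean and variance is standard, see Duchi et
al.~\cite{duchi}. That step alone would replace the cross-moment estimates
of~\cite{source}, but would leave its smoothing lemmas and its second
convergence proof in place. Proving contraction through an averaged Hessian
is classical~\cite{polyak}.

\textbf{Byzantine Resilience.} The statistical model, the use of a net and
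the perturbed recursion for the distance come from Yin et al.~\cite{yin}.
They were adapted to random directions in~\cite{source}, where the constant
$\tau$ also appears. Egger, Bakshi and Bitar~\cite{egger} later proved
guarantees of a different kind, for non-convex losses and heterogeneous data.
We know of no earlier proof of the three theorems other than the original
one.

\textbf{Trimmed Means.} Lugosi and Mendelson~\cite{lugosi} and Oliveira and
Resende~\cite{oliveira} analyze trimming through truncated averages of the
clean sample. They obtain contamination terms free of the dimension or the
complexity of the class, and our clipped average is a one-sided form of their
idea. The uniform bound~\cite[Theorem~3.1]{oliveira} requires trimming more
points than are corrupted, so it does not cover $\beta=\alpha$.

Closest to our inequality~\eqref{eq:trim} is a bound of Sharma, Parewa and
Kumar~\cite[Section~4.2]{sharma}, also proved through positive and negative
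parts. In our notation it reads
$|\hat g_\beta-c|\le\frac1{m-2b}\sum_{i\notin\cB}|g_i-c|$ for every $c$. Its
right side is of the order of a single client's error. We keep only the
positive parts and place $c$ below the mean. The honest errors can then
cancel, which produces the rate $\beta/\sqrt n+1/\sqrt{nm}$. A free threshold
of this kind is familiar from the formula of Rockafellar and
Uryasev~\cite{cvar} for the conditional value-at-risk.

\section{Conclusion}

The guarantees for \algname follow from a tail bound for one clipped average
and a contraction estimate for exact directional derivatives. The attack, the
finite differences and the smoothed minimizer all enter the recursion through
a single additive error. Heterogeneous data and non-convex losses lie outside
this argument.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

We show that $\hat g_\beta-\bar g\le\Delta_0$ everywhere, except with
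probability $2/N$. The same argument applied to $-g$ gives the other side.
Put $s=\psi(\log(2m)/n)$ and $q=\psi(3\log N/(nm))$. As functions of
$(\bw,\bz)$, define
\[
Y_i=g_i-\bar g\quad(i\in[m]),
\qquad
M=\frac1m\sum_{i=1}^m\max\{Y_i,-s\}.
\]

\textbf{Removing the Attack.} Let $X_i$ be the value received from client
$i$, minus $\bar g$, and let $\mathcal U$ index the $b$ largest $X_i$. Then
\begin{equation}\label{eq:trim}
(m-2b)(\hat g_\beta-\bar g+s)
\le\sum_{i\notin\mathcal U}(X_i+s)_+
\le\sum_{i\notin\cB}(X_i+s)_+
\le\sum_{i=1}^m(Y_i+s)_+=m(M+s).
\end{equation}
The middle inequality holds because $|\cB|\le b$, and deleting the $b$ largest
terms of a nonnegative sum removes at least as much as deleting any $b$ or
fewer. The last one holds because $X_i=Y_i$ for $i\notin\cB$. Since
$M+s\ge0$ and $m-2b\ge(1-2\beta)m$, we obtain
\[
\hat g_\beta-\bar g\le\frac{M+s}{1-2\beta}-s=\frac{M+2\beta s}{1-2\beta}.
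\]
It remains to show that $\sup M\le q+2/(nm)$, except with probability $2/N$.

\textbf{One Point.} We use the Chernoff bound in the following form. If
$p,\ell>0$ and $\E e^{\theta pS}\le Ce^{pv^2\theta^2/2}$ for
$0\le\theta\le1/v$, then
\begin{equation}\label{eq:chernoff}
P\{S>\psi(\ell/p)\}\le Ce^{-\ell}.
\end{equation}
This is Markov's inequality at $\theta=\min\{\sqrt{2\ell/p},1\}/v$, where
$\theta p\,\psi(\ell/p)=2\ell$ and $pv^2\theta^2/2\le\ell$.

Fix $(\bw,\bz)$. Assumptions~\ref{ass:iid} and~\ref{ass:subexp} give
$\E e^{\theta nY_i}\le e^{nv^2\theta^2/2}$ for $|\theta|\le1/v$. Hence
$P\{Y_i<-s\}\le1/(2m)$, by~\eqref{eq:chernoff} with $S=-Y_i$ and $p=n$. For
$0\le\theta\le1/v$, it follows that
\[
\E e^{\theta n\max\{Y_i,-s\}}
\le\E e^{\theta nY_i}+P\{Y_i<-s\}
\le\Big(1+\frac1{2m}\Big)e^{nv^2\theta^2/2}.
\]
The clients are independent and $(1+\frac1{2m})^m<2$, so
$\E e^{\theta nmM}\le2e^{nmv^2\theta^2/2}$. Now~\eqref{eq:chernoff} with
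$p=nm$ gives $P\{M>q\}\le2N^{-3}$.

\textbf{All Points.} Let $\delta=1/(nm\hat L_\mu)$. In a subset of $\R^d$ of
diameter $R$, a maximal $\delta$-separated set is a $\delta$-net. The open
balls of radius $\delta/2$ around its points are disjoint and lie in a ball
of radius $R+\delta/2$, so it has at most
$(1+2R/\delta)^d\le(1+R/\delta)^{2d}$ points. The product of such nets for
$\cW$ and $\Sd$ therefore has at most $N^2$ points, and $M\le q$ at all of
them except with probability $2/N$. By Assumption~\ref{ass:smooth}, moving
$\bw$ and $\bz$ to their nearest net points changes each $Y_i$, and hence
$M$, by at most $2\hat L_\mu\delta=2/(nm)$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Fix data for which the bound of Theorem~\ref{thm:robust} holds, and put
\[
\rho=\frac{\eta\lambda L_F}{L_F+\lambda},
\qquad
\Delta_1=\Delta_0+\mu dL_F+d\,\|\nabla F(\bu)\|.
\]
Since $\lambda\le L_F\le1/\eta$, we have $\eta\lambda/2\le\rho\le1/2$.
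Condition on the history before the directions $\bz_r=\bz_r^t$ are drawn, and
write
\[
\bx=\bw^t-\bu,\qquad
\by=\nabla F(\bw^t)-\nabla F(\bu),\qquad
\bxi=\frac1k\sum_{r=1}^k d\,\langle\by,\bz_r\rangle\,\bz_r .
\]

\textbf{Collecting the Errors.} By the mean value theorem,
$\bar g(\bw^t,\bz_r)=d\,\langle\nabla F(\bw^t+\sigma_r\bz_r),\bz_r\rangle$
for some $|\sigma_r|\le\mu$. Thus
$|\hat g_\beta(\bw^t,\bz_r)-d\,\langle\by,\bz_r\rangle|\le\Delta_1$ for every
$r$. The projection is nonexpansive and fixes $\bu$, so
\begin{equation}\label{eq:step}
\|\bw^{t+1}-\bu\|\le\|\bx-\eta\bxi\|+\eta\Delta_1 .
\end{equation}

\textbf{Contraction.} By symmetry, $\E[\bz_r\bz_r^\top]=I/d$. Each of the $k$
independent vectors averaged in $\bxi$ therefore has mean $\by$ and mean
squared norm $d\|\by\|^2$. Hence $\E\bxi=\by$ and
$\E\|\bxi\|^2=(1+\frac{d-1}{k})\|\by\|^2=\tau\|\by\|^2$. Using
$\tau\eta\le1/L_F$, we get
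\begin{equation}\label{eq:contract}
\E\|\bx-\eta\bxi\|^2
\le\|\bx\|^2-\eta\Big(2\langle\bx,\by\rangle-\frac{\|\by\|^2}{L_F}\Big)
\le(1-2\rho)\|\bx\|^2 .
\end{equation}
To check the last inequality, suppose first that $F$ is $C^2$. Then
$\by=H\bx$, where $H=\int_0^1\nabla^2F(\bu+a\bx)\,\mathrm{d}a$ is symmetric
with eigenvalues in $[\lambda,L_F]$. Each eigenvalue $h$ satisfies
\[
2h-\frac{h^2}{L_F}\ge2\lambda-\frac{\lambda^2}{L_F}
\ge2\lambda-\frac{2\lambda^2}{L_F+\lambda}=\frac{2\rho}{\eta},
\]
as required. For general $F$, apply this to mollifications of $F$. They have
the same constants $\lambda$ and $L_F$, and their gradients converge
pointwise to $\nabla F$.

By~\eqref{eq:contract} and Jensen's inequality,
$\E\|\bx-\eta\bxi\|\le(1-\rho)\|\bx\|$. Inserting this in~\eqref{eq:step} and
averaging over the history gives
\[
\E\|\bw^{t+1}-\bu\|\le(1-\rho)\,\E\|\bw^t-\bu\|+\eta\Delta_1 .
\]
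On iterating, the additive terms sum to at most
$\eta\Delta_1/\rho\le2\Delta_1/\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:cor}

For (a), apply Theorem~\ref{thm:conv} with $\bu=\bw^*$, where
$\nabla F(\bu)=0$. For (b), the learning rate is admissible because
$\tau'\ge\tau$. Apply the theorem with $\bu=\bw_\mu^*$, where
$0=\nabla F_\mu(\bu)=\E_{\bz}\nabla F(\bu+\mu\bz)$, and hence
\[
\|\nabla F(\bu)\|
=\big\|\E_{\bz}[\nabla F(\bu)-\nabla F(\bu+\mu\bz)]\big\|\le\mu L_F .
\]
The additive term is then at most $\frac2\lambda(\Delta_0+2\mu dL_F)$. \qed

\end{document}
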